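# Slow adaptation splits the synchronization threshold of weakly coupled spiking neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-frequency adaptation narrows the distribution of firing rates in a heterogeneous network. In exactly solvable models, this narrowing favors collective oscillations. We prove that the conclusion changes when each neuron adapts to its own spikes. We consider large, globally coupled networks of intrinsically active Quadratic Integrate-and-Fire neurons with bounded heterogeneity and slow adaptation. For weak coupling and weak heterogeneity, the synchronization threshold splits in two. With symmetric unimodal heterogeneity and zero synaptic phase lag, the thresholds are $K_c/(1+b)$ and $K_c$, where $K_c$ is Kuramoto's critical coupling without adaptation and $b$ is the adaptation gain. Between them the asynchronous state is unstable. Yet no macroscopic rhythm that is periodic, or periodically modulated with bounded period, lasts longer than a fixed number of adaptation times, whatever the initial condition. At arbitrary coupling strength, we prove that an oscillatory instability of the asynchronous state has no small, nearly sinusoidal rhythm nearby in the limit of slow adaptation. Both results hold because adaptation does not widen the plateaus on which neurons lock to a rhythm.

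## I. Introduction

Heterogeneous populations of Quadratic Integrate-and-Fire (QIF) neurons can be described exactly by a few firing rate equations [1]. Spike-frequency adaptation (SFA) [2,3] obstructs this reduction, because it gives every neuron a variable driven by its own spike train. Low-dimensional models therefore usually replace the individual adaptation currents by a single population current [4–6].

Pietras, Clusella and Montbrió [7] pointed out what this replacement misses. Fast neurons adapt more than slow ones, so SFA makes the firing rates more uniform. They introduced quadratic SFA (QSFA), in which each adaptation variable is driven by the neuron's input. In the resulting exact equations, adaptation reduces the effective heterogeneity and promotes collective oscillations. They suggested that the same enhancement should occur with conventional adaptation, which also narrows the rates. This mechanism differs from the effects of SFA on phase response and bursting studied in Refs. [8,9].

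Here we decide this question for slow, spike-triggered adaptation, in the spiking network itself. Our main result, Theorem 1, concerns weak coupling and weak, bounded heterogeneity. Narrowing does lower the coupling at which asynchronous firing becomes unstable. It does not lower the coupling needed to sustain a periodic or periodically modulated rhythm. In the window between the two thresholds, neither kind of state lasts. Theorem 3 is a local counterpart at arbitrary coupling: near a Hopf point, there is no small limit cycle whose amplitude survives the slow limit.

The mechanism is simple. Neurons locked to a rhythm all fire at the same rate. They therefore receive the same adaptation current, and their differences remain uncompensated. The neurons that adaptation draws toward the frequency of the rhythm keep drifting, and drifting neurons contribute nothing to the contraction of phases that sustains it.

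The closest earlier work is by Kroma-Wiley, Mucha and Bassett [10]. They studied Kuramoto oscillators that consume a resource in proportion to their frequency, a phase analogue of our network and a variant of the model in Ref. [11]. They observed an oscillating order parameter at intermediate coupling, and explained it heuristically by the accumulation of oscillators at the edges of the locking region. They also noted that locked oscillators obey the ordinary Kuramoto self-consistency condition. The present theorems add an explicit window, an obstruction covering modulated rhythms and all initial conditions, and proofs for finite spiking networks.

Our tools have known origins. Weakly coupled QIF neurons were reduced to the Kuramoto model in Ref. [12], and the Möbius structure of that model is described in Ref. [13]. Our sum rule is a classical trace formula for the Zakharov–Shabat operator [14], proved here with the complex rotation number of Johnson and Moser [15]. The Volterra approach to incoherent states goes back to Ref. [16].

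Section II introduces the network. Section III derives the equations that a lasting rhythm must satisfy. Section IV contains the theorems, and Section V discusses their scope. Two proofs are given in the appendices.

## II. Populations of heterogeneous QIF neurons with spike-triggered adaptation

### A. The network and its asynchronous state

In units of the membrane time constant, the $N$ neurons obey

$$
\dot V_j=V_j^2+\eta_j-a_j+Js,\qquad
\tau_a\dot a_j=-a_j+\beta\dot n_j,\qquad
s=\frac1N\sum_j\kappa*\dot n_j. \tag{1}
$$

A neuron spikes when $V_j$ reaches $+\infty$, and is reset to $-\infty$. The right-continuous function $n_j$ counts its spikes, which occur at times $t_j^l>0$. The adaptation strength is $\beta>0$. Initial voltages are arbitrary, and $a_j(0)\ge0$.

The synaptic kernel $\kappa\ge0$ is continuous, has integral one, and vanishes for $t\le0$. It is $C^2$ on $(0,\infty)$, where $|\kappa|+|\kappa'|+|\kappa''|\le Ce^{-t/C}$. Alpha functions and differences of exponentials are examples.

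We write

$$
\eta_j=\bar\eta+\epsilon\omega_j,\qquad J=\epsilon J_1,\qquad |\omega_j|\le1,\qquad 0<\epsilon\le1,
$$

and assume $\epsilon\tau_a\ge1$. The empirical distribution $g_N$ of the $\omega_j$ approximates a probability density $g$ that is continuous on $[-1,1]$. Distances between distributions are measured in the bounded Lipschitz metric $d_{\rm BL}$. Hats denote Laplace transforms and $\langle\cdot\rangle$ denotes a time average. Constants $C$ do not depend on $N$, $\epsilon$, $\tau_a$ or the initial condition.

We allow one external *pulse* of charge $\xi\in[0,1]$, which shifts every voltage by $\xi$. If $s\le S$ up to some time, each neuron fires at most $C\sqrt{1+S}$ spikes per unit time, so $s\le C\sqrt{1+S}$. Hence $s$ and the number of spikes per unit time are always bounded by $C$. The initial adaptation is forgotten after the transient

$$
t_*=\tau_a\log\frac{1+\beta+\max_j a_j(0)}{\epsilon},
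$$

and $a_j\le C$ for $t\ge t_*$.

An *asynchronous state* consists of a rate $\bar R$ and a function $k(\omega)>0$ on $[-1,1]$ such that

$$
k^2+\frac{\beta k}{\pi}=\bar\eta+\epsilon\omega+J\bar R,\qquad
\bar R=\frac1\pi\int kg\,d\omega. \tag{2}
$$

Neuron $j$ then has angular frequency $2k_j=2k(\omega_j)$. With adaptation held fixed, the characteristic function of this state is

$$
D(\lambda)=1-J\hat\kappa(\lambda)\hat\chi(\lambda),\qquad
\chi(t)=\frac1\pi\int g(\omega)\sin(2k(\omega)t)\,d\omega. \tag{3}
$$

### B. Effect of slow adaptation on the inputs

The following lemma identifies the adaptation current without assuming that it is smooth or already close to equilibrium.

**Lemma 1.** *Consider a neuron of Eq. (1) on $[t_0,t_1]$, and a constant $a^*$. Suppose that every solution of the frozen equation $\dot V=V^2+\eta_j-a^*+Js(t)$ fires, in every subinterval of length $L$, a number of spikes within $B+EL$ of $a^*L/\beta$. Then*

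$$
|a_j(t)-a^*|\le |a_j(t_0)-a^*|e^{-(t-t_0)/\tau_a}+\beta E+\frac{\beta(B+1)}{\tau_a}.
$$

*Proof.* Suppose $a_j(t)>a^*$. Let $t'\ge t_0$ be the beginning of the last interval on which this inequality holds. Either $t'=t_0$, or $a_j(t')\le a^*+\beta/\tau_a$.

On that interval, the neuron fires no more often than a frozen neuron started from the same voltage. Therefore

$$
F(u):=n_j(t)-n_j(u)-a^*(t-u)/\beta\le B+E(t-u),\qquad t'\le u\le t.
$$

Solve the equation for $a_j$ and integrate by parts:

$$
a_j(t)-a^*=\Big(a_j(t')-a^*+\frac{\beta F(t')}{\tau_a}\Big)e^{-(t-t')/\tau_a}
+\frac{\beta}{\tau_a^2}\int_{t'}^t e^{-(t-u)/\tau_a}F(u)\,du.
$$

The terms containing $F$ sum to at most $\beta(B+E\tau_a)/\tau_a$. The case $a_j(t)<a^*$ is symmetric. ∎

## III. Phase equations with slow adaptation

### A. Weak coupling and collective patterns

In this section $\epsilon$ is small and $\bar\eta=1+(\beta-J)/\pi$, so that all rates are close to $1/\pi$. Any other baseline rate can be brought to this value by rescaling time. Define

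$$
b=\frac{\beta}{2\pi},\qquad
\mathcal K=Ke^{i\alpha}=-\frac{iJ_1}{\pi}\hat\kappa(2i),\qquad K>0.
$$

For example, inhibition with $\kappa(t)=4te^{-2t}$ gives $\alpha=0$ and $K=|J_1|/2\pi$.

By the implicit function theorem, Eq. (2) has a solution with

$$
\bar R=\frac1\pi+O(\epsilon),\qquad
2k(\omega)=2+\frac{\epsilon\omega}{1+b}+O(\epsilon^2). \tag{4}
$$

Adaptation thus narrows the frequencies by the factor $1+b$.

Set $V_j=-\cot(\theta_j/2)$, so that spikes occur at $\theta_j\in2\pi\mathbb Z$. Then

$$
\dot\theta_j=2+\epsilon(1-\cos\theta_j)
\Big[\omega_j-\frac{a_j-\beta/\pi}{\epsilon}+J_1\Big(s-\frac1\pi\Big)\Big]. \tag{5}
$$

Lemma 1 applies with $a^*=\beta/\pi$, $B=2$ and $E=C\epsilon$. It shows that the bracket is bounded for $t\ge t_*$.

We describe the population by the order parameters

$$
Z_m=\frac1N\sum_je^{im\phi_j},\qquad \phi_j=\theta_j-2t,\qquad m\ge1.
$$

They evolve on the slow time $x=\epsilon t$. A *pattern of period $T$* is a family of continuous functions $W_m:\mathbb R\to\mathbb C$ satisfying

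$$
W_m(x+T)=e^{im\psi}W_m(x)
$$

for some $\psi$. Patterns include asynchronous firing, $W_m=0$, and steady rhythms of any frequency, $W_m=c_me^{im\Omega x}$. They also include periodically modulated rhythms, with any ratio between the carrier and modulation frequencies.

A trajectory *follows* $W$ on an interval $\mathcal I$, with tolerance $\delta$, if for each $t\in\mathcal I$ there are $x_0$ and $\varphi$ such that

$$
|Z_m(t+x/\epsilon)-e^{im\varphi}W_m(x_0+x)|\le\delta,
\qquad 0\le x\le1/\delta,\quad m\le1/\delta.
$$

Since $x_0$ and $\varphi$ may depend on $t$, this definition allows finite-size fluctuations and phase diffusion. The regime of interest is

$$
\epsilon\le\delta,\qquad \epsilon\tau_a\ge\frac1\delta,\qquad
d_{\rm BL}(g_N,g)\le\delta,\qquad
\mathcal I\subset[t_*,\infty),\qquad |\mathcal I|=\frac{\tau_a}{\delta}. \tag{6}
$$

### B. A sum rule unaffected by adaptation

Let $H$ be continuous, with $H(x+T)=e^{i\psi}H(x)$, and consider

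$$
\phi'=\mu+\operatorname{Im}(H(x)e^{-i\phi}). \tag{7}
$$

The substitution $\phi\mapsto\phi-\psi x/T$ makes this equation periodic. It therefore has a continuous, nondecreasing rotation number $\rho(\mu)$. Every solution satisfies

$$
|\phi(x)-\phi(x')-\rho(\mu)(x-x')|\le C_H. \tag{8}
$$

Moreover $|\rho(\mu)-\mu|\le\max|H|$, so the equation

$$
\mu+b\rho(\mu)=\omega \tag{9}
$$

has a unique, continuous solution $\mu(\omega)$.

The quantity $\operatorname{Re}(He^{-i\phi})$ is the rate at which nearby solutions of Eq. (7) approach each other.

**Lemma 2.** *There is a continuous function $\gamma\ge0$ such that every solution of Eq. (7) satisfies*

$$
\limsup_{X\to\infty}\frac1X\int_0^X\operatorname{Re}(He^{-i\phi})\,dx\le\gamma(\mu). \tag{10}
$$

*For every $b\ge0$,*

$$
\int_{\mathbb R}\gamma(\mu(\omega))\,d\omega=\frac\pi2\langle|H|^2\rangle. \tag{11}
$$

*Proof.* The substitution above only translates $\mu$ and $\rho$, so we may assume $\psi=0$. The variable $z=e^{i\phi}$ satisfies $z'=i\mu z+(H-\bar Hz^2)/2$. Equivalently, $z=y_1/y_2$, where

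$$
y'=\frac12\begin{pmatrix}i\mu&H\\ \bar H&-i\mu\end{pmatrix}y.
$$

For complex $\mu$, let $e^{\gamma(\mu)T/2}$ be the spectral radius of the monodromy matrix. That matrix has determinant one, so $\gamma\ge0$. We have

$$
2(\log|y_2|)'=\operatorname{Im}\mu+\operatorname{Re}(\bar Hz),
$$

which gives Eq. (10) for real $\mu$.

For $\operatorname{Im}\mu>0$, the flow maps the closed unit disk into its interior. There is then a unique periodic solution $z(x;\mu)$ in the disk. It is attracting and holomorphic in $\mu$, and it corresponds to the larger eigenvalue. Thus

$$
\gamma=\operatorname{Im}\mu+\operatorname{Re}\langle\bar Hz\rangle
$$

is nonnegative and harmonic in the upper half-plane, and continuous up to its boundary.

At $\mu=iv$, variation of constants gives $vz\to H/2$ uniformly as $v\to\infty$. The Poisson representation of $\gamma$ now yields

$$
\frac1\pi\int\frac{v\,\gamma(\mu)}{\mu^2+v^2}\,d\mu
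=\gamma(iv)-v=\frac{\langle|H|^2\rangle}{2v}+o(1/v).
$$

Multiplying by $v$ and using monotone convergence proves Eq. (11) for $b=0$.

If $\mu$ is real and $\gamma(\mu)>0$, the period map is a hyperbolic Möbius map and has a fixed point on the circle. Hence $\rho$ is constant on each component of $\{\gamma>0\}$. On each such component, Eq. (9) is a translation. The integral therefore does not depend on $b$. ∎

### C. The equations of a lasting pattern

**Lemma 3.** *Take a sequence $\delta\to0$ of networks satisfying Eq. (6). Suppose their trajectories follow patterns of period at most $T_0$ on $\mathcal I$, possibly receiving a pulse of charge at most $\delta$. Choose times $t_\delta$ in the middle third of $\mathcal I$.*

*Along a subsequence, the suitably shifted and rotated patterns converge to a pattern $W$. With $H=\mathcal KW_1$,*

$$
\max_j\big|a_j(t_\delta)-\beta/\pi-\epsilon b\rho(\mu(\omega_j))\big|=o(\epsilon). \tag{12}
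$$

*The empirical laws of $(\omega_j,e^{i\phi_j(t_\delta+\cdot/\epsilon)})$ converge to a law under which $\omega$ has density $g$, the path $\phi$ solves Eq. (7) with $\mu=\mu(\omega)$, and*

$$
\mathbb E\,e^{im\phi(x)}=W_m(x),\qquad x\ge0. \tag{13}
$$

*Proof.* Replacing periods by multiples, we may assume that they lie in $[T_0/2,T_0]$. By Eq. (5), the $\phi_j$ are uniformly Lipschitz in $x$, apart from a jump of size $o(1)$ at the pulse. The Arzelà–Ascoli theorem gives the limit $W$. Starting from any other sequence of times in $\mathcal I$, every subsequential limit of the $Z_m$ is a shift and rotation of $W$. Such changes do not affect $\rho$.

Discard the first $\tau_a$ time units of $\mathcal I$. Since $\dot\theta_j=2+O(\epsilon)$, we then have

$$
s=\frac1N\sum_jP(\theta_j)+o(1),\qquad
P(\theta)=\sum_{l\ge0}\kappa(\theta/2+\pi l)\quad(0\le\theta<2\pi). \tag{14}
$$

The periodic extension of $P$ is Lipschitz, with Fourier coefficients $\hat\kappa(2im)/\pi$.

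Consider any solution of Eq. (5) whose bracket equals $\mu+o(1)+J_1(s-1/\pi)$. Insert Eq. (14) and integrate over a time $\pi$. The increment of $\phi$ is

$$
\pi\epsilon\big[\mu+\operatorname{Im}(\mathcal KZ_1e^{-i\phi})+o(1)\big].
$$

Consequently, on bounded intervals of slow time, all limits of such solutions solve Eq. (7), with $H$ shifted and rotated.

Apply this first to neurons with adaptation frozen at $a_j^*=\beta/\pi+\epsilon b\rho(\mu(\omega_j))$. By Eq. (9), they have $\mu=\mu(\omega_j)$. Also,

$$
\frac{a_j^*}{\beta}=\frac{2+\epsilon\rho(\mu(\omega_j))}{2\pi}.
$$

Fix $L$. By Eq. (8) and compactness, for small $\delta$ their spike counts on blocks of duration at most $L/\epsilon$ differ from $a_j^*/\beta$ times the duration by at most a constant $B$. This constant is independent of $L$, $j$ and the block.

Concatenating blocks, we may use Lemma 1 with $E=B\epsilon/L$. Let $\delta\to0$ and then $L\to\infty$. This gives $a_j=a_j^*+o(\epsilon)$ uniformly on the last two thirds of $\mathcal I$, and proves Eq. (12).

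The averaging argument now applies to the actual neurons. Their empirical laws are tight by the Lipschitz bound, and every limit has the stated properties. ∎

## IV. Collective dynamics of QIF neurons with spike-triggered adaptation

### A. Two thresholds

Our first condition involves only the *unadapted* heterogeneity:

$$
K\max g<\frac2\pi\cos\alpha. \tag{L}
$$

The second involves the *narrowed* heterogeneity:

$$
D_0(\zeta):=1-\frac{\mathcal K}{2}\int\frac{g(\omega)\,d\omega}{\zeta-i\omega/(1+b)}
\quad\text{has a zero with }\operatorname{Re}\zeta>0. \tag{U}
$$

Call the network *symmetric* if $\alpha=0$ and $g$ is even and nonincreasing in $|\omega|$. Kuramoto's critical coupling is then $K_c=2/(\pi g(0))$ [17]. Evaluating $D_0$ on the positive real axis shows that both conditions hold in the window

$$
\boxed{\;\frac{K_c}{1+b}<K<K_c.\;}
$$

In general, whenever (L) holds, (U) holds for all large $b$, because $D_0\to1-\mathcal K/(2\zeta)$ as $b\to\infty$.

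**Theorem 1.** *Consider the weakly coupled network of Section III and assume (L). Fix $T_0,r_0>0$. For all sufficiently small $\delta$, the following holds for every network and interval satisfying Eq. (6), and every initial condition.*

*(a) The trajectory does not follow on $\mathcal I$ any pattern of period at most $T_0$ with $\max|W_1|\ge r_0$.*

*(b) Assume also (U), and deliver a pulse of charge $\xi$ at the midpoint of $\mathcal I$. Consider the set of $\xi\in[0,\delta]$ for which the trajectory follows on $\mathcal I$ some pattern of period at most $T_0$, including the asynchronous one. This set has diameter at most $e^{-\epsilon\tau_a}$.*

The lifetime bound, $1/\delta$ adaptation times, is uniform in $N$. It is therefore not a consequence of the recurrences of a finite system. If the charge is drawn uniformly from $[0,\xi_0]$, with $\xi_0\le\delta$, the probability of following any such pattern is at most $e^{-\epsilon\tau_a}/\xi_0$.

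*Proof of (a).* Suppose the assertion fails along a sequence $\delta\to0$, and apply Lemma 3. Equation (13) gives

$$
\mathbb E\operatorname{Re}(He^{-i\phi})=K\cos\alpha\,|W_1|^2.
$$

Average in time, and use Eq. (10) and Fatou's lemma:

$$
K\cos\alpha\,\langle|W_1|^2\rangle\le\int g(\omega)\gamma(\mu(\omega))\,d\omega. \tag{15}
$$

By Eq. (11), the right-hand side is at most $\frac\pi2K^2\max g\,\langle|W_1|^2\rangle$. Condition (L) forces $W_1=0$, a contradiction. ∎

Equation (15) does not require (L), and it also constrains rhythms above $K_c$. Consider a steady rhythm with $|W_1|=r>0$ and frequency $\Omega$ in a symmetric network. Then $\gamma(\mu)=\sqrt{(K^2r^2-(\mu-\Omega)^2)_+}$, and $\omega=\mu+b\Omega$ on its support. Since $g$ is symmetric and unimodal, Eq. (15) implies

$$
1\le K\int_{-1}^1g(Krv)\sqrt{1-v^2}\,dv.
$$

Equality is Kuramoto's self-consistency equation. In this limit, adaptation therefore never raises the coherence of a steady rhythm above its value without adaptation.

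Conversely, for $K>K_c$, Kuramoto's value of $r$ gives a solution of Eqs. (7), (9) and (13) for every $b$. Neurons with $|\omega|\le Kr$ have $\mu=\omega$ and sit at their stable phases. The others have their stationary phase distributions, and their contributions to $W_1$ cancel by symmetry. Thus (L) is sharp for the limiting equations of a symmetric network.

### B. Instability of asynchronous firing

The next result does not require weak coupling. Given an asynchronous state, set $V_j=-k_j\cot(\vartheta_j/2)$. We call a trajectory *$h$-asynchronous* at time $t$ if

$$
|s-\bar R|\le h,\qquad \max_j|a_j-\beta k_j/\pi|\le\epsilon h,
$$

and the empirical law of $(\omega_j,\vartheta_j\bmod2\pi)$ on $[-1,1]\times[0,2\pi]$ is within $h$ of $g\,d\omega\,d\vartheta/2\pi$.

**Theorem 2.** *Fix $C_1,\sigma_1>0$ and put $\sigma=\epsilon\sigma_1$. Suppose that $|J_1|\le C_1$ and $1/C_1\le k\le C_1$. Suppose also that $|D|\ge1/C_1$ on $\operatorname{Re}\lambda=\sigma$, and that $D$ has a zero $\lambda_0$ with $\operatorname{Re}\lambda_0\ge2\sigma$.*

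*There is $h>0$, depending only on $C_1,\sigma_1,\beta,\kappa$, with the following property. If $\epsilon\tau_a\ge1/h$, two trajectories that differ only by a pulse of charge $0<\xi\le h$ cannot both be $h$-asynchronous throughout the following $(2/\sigma)\log(1/\xi)$ time units.*

The proof is in Appendix A. For fixed $\epsilon$, any zero of $D$ in the open right half-plane provides suitable constants.

*Proof of Theorem 1(b).* We first check the hypotheses of Theorem 2. We have

$$
\hat\chi(\lambda)=\frac1{2\pi i}\int g\Big[\frac1{\lambda-2ik}-\frac1{\lambda+2ik}\Big]d\omega.
$$

By Eq. (4), $D(2i+\epsilon\zeta)\to D_0(\zeta)$ locally uniformly for $\operatorname{Re}\zeta>0$. At distance greater than $C\epsilon$ from $\pm2i$ in the right half-plane, $|D-1|\le1/2$.

Choose $\sigma_1$ smaller than half the real part of the zero in (U), with no zero of $D_0$ on $\operatorname{Re}\zeta=\sigma_1$. Hurwitz's theorem and conjugation symmetry give the hypotheses uniformly for small $\epsilon$. Let $h$ be the resulting constant.

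We claim that, for small $\delta$, a trajectory following a pattern is $h$-asynchronous on the middle third of $\mathcal I$. Otherwise, apply Lemma 3 at times $t_\delta$ where this fails. As in part (a), $W_1=0$. Hence $\rho(\mu)=\mu$ and $\mu(\omega)=\omega/(1+b)$, so that

$$
W_m(x)=\int g(\omega)\,\mathbb E[e^{im\phi(0)}\mid\omega]\,e^{im\omega x/(1+b)}\,d\omega,\qquad x\ge0.
$$

This tends to zero by the Riemann–Lebesgue lemma. Since $|W_m|$ is periodic, it vanishes. The integral is an entire function of $x$, so all the conditional Fourier coefficients vanish as well.

The limiting phases are therefore uniform and independent of $\omega$. Equations (4), (12) and (14), together with $\vartheta_j-\theta_j=O(\epsilon)$, show that the trajectory is $h$-asynchronous at $t_\delta$. This contradiction proves the claim.

Now let $\xi<\xi'$ be two charges in the set of part (b). Both trajectories are $h$-asynchronous for a time $\tau_a/(6\delta)$ after the pulse. Theorem 2 gives

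$$
\xi'-\xi\le e^{-\sigma_1\epsilon\tau_a/(12\delta)}\le e^{-\epsilon\tau_a}
$$

when $\delta$ is small. ∎

### C. Hopf points at arbitrary coupling

In a smooth firing rate model, a nondegenerate Hopf point produces small, nearly sinusoidal cycles on one side of the bifurcation. We now exclude such cycles on both sides, whether stable or unstable, for the network with slow adaptation.

Here $\epsilon$ is fixed. We say that $s$ follows a continuous periodic function $S$ on $\mathcal I$ if, for each $t\in\mathcal I$, there is $x_0$ with $|s(t+x)-S(x_0+x)|\le\delta$ for $0\le x\le1/\delta$.

**Theorem 3.** *Let the parameters $(\bar\eta_0,J_0)$ have an asynchronous state with rate $\bar R$, and suppose that*

$$
\lim_{\sigma\downarrow0}D(\sigma+i\Omega_0)=0,\qquad
\Omega_0=2k(\omega_0),\qquad |\omega_0|<1,\qquad g(\omega_0)>0.
$$

*For every $c>0$ there is $h>0$ such that, for every $r_0>0$, the following holds when $\delta$ is sufficiently small.*

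*Let $|\bar\eta-\bar\eta_0|\le h$, $|J-J_0|\le h$, $\tau_a\ge1/\delta$ and $d_{\rm BL}(g_N,g)\le\delta$. On no interval $\mathcal I\subset[t_*,\infty)$ of length $\tau_a/\delta$ does $s$ follow a function $S$ of period $2\pi/\Omega$ with*

$$
|\Omega-\Omega_0|\le h,\qquad \max|S-\bar R|\le h,\qquad
|\langle Se^{-i\Omega t}\rangle|\ge\max\{r_0,\;c\max|S-\langle S\rangle|\}.
$$

The last condition says that the fundamental harmonic is not negligible. A sinusoid of amplitude at least $2r_0$ satisfies it with $c=1/2$.

The proof, in Appendix B, compares two relations. Put $g_0=g(\omega_0)/\epsilon$, the density of the inputs $\eta$ at resonance. Marginal stability requires

$$
\Big|\operatorname{Im}\frac1{J_0\hat\kappa(i\Omega_0)}\Big|=\frac{g_0}{4}\Big(\Omega_0+\frac\beta\pi\Big), \tag{16}
$$

whereas a branch of small rhythms would require

$$
\Big|\operatorname{Im}\frac1{J_0\hat\kappa(i\Omega_0)}\Big|\le\frac{g_0}{4}\,\Omega_0. \tag{17}
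$$

The term $\beta/\pi$ is the effect of narrowing. It contributes to the linear instability and disappears once neurons lock.

## V. Conclusions

For slow spike-triggered adaptation and weak coupling, the homogenization identified in Ref. [7] does destabilize asynchronous firing. It does not, however, help to sustain a periodic rhythm. In QSFA, the adaptation current does not register whether a neuron is locked, so narrowing acts on locked and drifting neurons alike. When neurons adapt to their own spikes, the locked ones retain their full heterogeneity. For a symmetric network, this leaves a window with endpoints in the ratio $1+b$ in which neither asynchronous firing nor a regular rhythm persists.

Our results have the following limits.

- They assume bounded heterogeneity and intrinsically active neurons, and so do not cover a full Lorentzian distribution.
- The constants $\delta$ and $h$ are not explicit. The global result requires weak coupling, and Theorem 3 is local.
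- The bound $T_0$ on the modulation period is arbitrary, but is fixed before adaptation is made slow. Bursting on the time scale $\tau_a$, such as that found in Refs. [7,10], is not excluded.
- Motions with three or more independent frequencies are not excluded, and neither is chaos.

Which of these remaining behaviors the network selects inside the window is an open question.

## Appendix A: Proof of Theorem 2

Place the pulse at time zero and put $t_1=(2/\sigma)\log(1/\xi)$. Suppose that both trajectories are $h$-asynchronous on $[0,t_1]$. A tilde marks the trajectory with the additional charge, and $\Delta$ denotes the difference between the two.

Let $q=J\Delta s$ on $[0,t_1]$, and $q=0$ afterwards. Then $|q|\le C\epsilon h$. Let $Q$ be the measure $q\,dt$ plus an atom $\xi$ at zero, and define

$$
M(t)=\xi e^{\sigma t/2}+\int_0^te^{\sigma(t-u)/2}|q(u)|\,du.
$$

This function increases, satisfies $\int_0^tM\le2M(t)/\sigma$, and has $M(t_1)\ge1$. We will prove that, for all $t\ge0$,

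$$
f:=q-J\kappa*\chi*Q\quad\text{satisfies}\quad |f(t)|\le C\epsilon h^{1/3}M(t). \tag{A1}
$$

### 1. Individual phases

On $[0,t_1]$, both trajectories satisfy

$$
\dot\vartheta_j=2k_j+\frac{1-\cos\vartheta_j}{k_j}w_j,\qquad
w_j=\frac{\beta k_j}{\pi}-a_j+J(s-\bar R)=O(\epsilon h).
$$

Their difference obeys

$$
\Delta\dot\vartheta_j=\frac{1-\cos\vartheta_j}{k_j}(q-\Delta a_j)
+\frac{\cos\vartheta_j-\cos\tilde\vartheta_j}{k_j}\tilde w_j,
$$

with $\Delta\vartheta_j(0)=\xi(1-\cos\vartheta_j(0))/k_j+O(\xi^2)$. The pulse moves no phase across a spike, so $\Delta n_j(0)=0$.

Let $Y(t)=\max_j\sup_{[0,t]}|\Delta\vartheta_j|$. The phase velocities are bounded above and below. Hence the integral of $|\Delta n_j|$ over an interval of length at most one ending at $u$ is at most $CY(u)$. Using $1/\tau_a\le\epsilon h$, we obtain

$$
\int_0^t|\Delta a_j|\le\frac{2\beta}{\tau_a}\int_0^t|\Delta n_j|
\le C\epsilon h\Big(Y(t)+\int_0^tY\Big).
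$$

For small $h$, Gronwall's inequality gives $Y\le CM$. Substituting this back,

$$
\Delta\vartheta_j(t)=\int_{[0,t]}\frac{1-\cos\vartheta_j(u)}{k_j}\,Q(du)+O(hM(t)).
$$

Define

$$
\Phi(\omega,t)=\int_{[0,t]}\frac{1-\cos(2k(\omega)(t-u))}{k(\omega)}\,Q(du),
$$

with $\Phi=0$ for $t\le0$. We have $|k'|\le C\epsilon$ and $\epsilon(t-u)\le Ce^{\sigma(t-u)/2}$. Thus $\Phi$ and its Lipschitz constant on $[-1,1]\times(-\infty,t]$ are at most $CM(t)$.

Before a spike at $t_j^l$, we have $\vartheta_j(u)=-(2k_j+O(\epsilon h))(t_j^l-u)$ modulo $2\pi$. It follows that

$$
\Delta\vartheta_j(t_j^l)=\Phi(\omega_j,t_j^l)+O(hM(t_j^l)). \tag{A2}
$$

### 2. Times when $M(t)\le\sqrt h$

Such times precede $t_1$. Integration by parts gives

$$
\Delta s(t)=\frac1N\sum_j\int_0^t\kappa'(t-u)\Delta n_j(u)\,du.
$$

Pair the spikes of the two trajectories in order. Each pair contributes to $\Delta n_j$ an interval of signed length

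$$
t_j^l-\tilde t_j^l=\frac{\Delta\vartheta_j(t_j^l)}{2k_j+O(h)},
$$

provided that it is completed before $t$.

Pairs within $C\sqrt h$ of time $t$ contribute $O(M(t))$ each. They involve a fraction $O(\sqrt h)$ of the neurons, by the assumed equidistribution of phases. For the other pairs, use Taylor's formula and Eq. (A2). The errors are summable because $\kappa'$ and $\kappa''$ decay exponentially. We find

$$
\Delta s(t)=\frac1N\sum_j\sum_{0<t_j^l\le t}\kappa'(t-t_j^l)\frac{\Phi(\omega_j,t_j^l)}{2k_j}+O(\sqrt h\,M(t)).
$$

The times elapsed since the past spikes equal $u_l=(\vartheta+2\pi l)/(2k_j)$, $l\ge0$, with relative error $O(h)$. Here $\vartheta=\vartheta_j(t)\bmod2\pi$. Up to $O(hM(t))$, the double sum is therefore the empirical mean of

$$
F(\omega,\vartheta)=\sum_{l\ge0}\kappa'(u_l)\frac{\Phi(\omega,t-u_l)}{2k(\omega)}.
$$

This function and its Lipschitz constant on $[-1,1]\times[0,2\pi]$ are bounded by $CM(t)$. Replacing the empirical law by $g\,d\omega\,d\vartheta/2\pi$ costs $O(hM(t))$ and gives

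$$
\frac1{2\pi}\int g(\omega)\int_0^\infty\kappa'(u)\Phi(\omega,t-u)\,du\,d\omega
=(\kappa*\chi*Q)(t).
$$

This proves Eq. (A1) at these times.

### 3. Times when $M(t)>\sqrt h$

Now $|q(t)|\le C\epsilon\sqrt h\,M(t)$ and $\xi\le\sqrt h\,M(t)$. Since $\kappa*\chi$ is bounded, it remains to estimate $\int_0^t|q|$.

Split this integral at $t-\sigma^{-1}\log(1/h)$. The earlier part is at most $\sqrt h\,M(t)$. The later part is at most $Ch\log(1/h)\le Ch^{1/3}M(t)$. This completes the proof of Eq. (A1).

### 4. The unstable mode

Use the norm $\|f\|^2=\int_0^\infty e^{-2\sigma t}|f|^2dt$. Young's inequality gives $\|M\|\le\xi/\sqrt\sigma+2\|q\|/\sigma$. Thus

$$
\|f\|\le Ch^{1/3}(\xi\sqrt\epsilon+\|q\|).
$$

The Laplace transform of the definition of $f$ is

$$
D\hat q=\xi(1-D)+\hat f. \tag{A3}
$$

Since $\|J\kappa*\chi\|\le C\sqrt\epsilon$, Plancherel's theorem on $\operatorname{Re}\lambda=\sigma$ gives $\|q\|\le C(\xi\sqrt\epsilon+\|f\|)$. For small $h$, we conclude that $\|f\|\le Ch^{1/3}\xi\sqrt\epsilon$.

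Finally, evaluate Eq. (A3) at $\lambda_0$:

$$
\xi=|\hat f(\lambda_0)|\le\frac{\|f\|}{\sqrt{2\sigma}}\le Ch^{1/3}\xi.
$$

This is impossible for small $h$. ∎

## Appendix B: Proof of Theorem 3

The density of the frequencies $2k$ at $\Omega_0$ is $g_0(\Omega_0+\beta/\pi)/2$. By the partial fraction formula for $\hat\chi$, the quantity $\operatorname{Im}\hat\chi(\sigma+i\Omega_0)$ tends to minus one half of this density. Also $|\hat\chi(\sigma+i\Omega_0)|=O(\log(1/\sigma))$, so marginal stability implies $J_0\hat\kappa(i\Omega_0)\ne0$. This proves Eq. (16).

We show that failure of the theorem would imply Eq. (17).

### 1. The slow limit

Fix $c,h,r_0$, and suppose that the assertion fails along a sequence $\delta\to0$. The functions $s$ are uniformly Lipschitz. Passing to a subsequence, the parameters and the functions $S$ converge, and their limits satisfy the same closed conditions.

Put $u=J(S-\langle S\rangle)$. Let $\nu(y)$ be the firing rate of

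$$
\dot V=V^2+y+u(t). \tag{B1}
$$

It is continuous and nondecreasing. Spike counts on intervals of length $L$ differ from $\nu(y)L$ by a bounded amount. Define $y(\omega)$ by

$$
y+\beta\nu(y)=\bar\eta+\epsilon\omega+J\langle S\rangle. \tag{B2}
$$

As in Lemma 3, continuous dependence on blocks of length $L$ lets us apply Lemma 1 with $a^*=\beta\nu(y(\omega_j))$, $B=C$ and $E=C/L$. Thus $a_j-\beta\nu(y(\omega_j))\to0$ uniformly on the last two thirds of $\mathcal I$.

Take a limit of the empirical laws of the phase paths, on expanding windows centered in that part of $\mathcal I$. We obtain a random solution of Eq. (B1) on $\mathbb R$, with $y=y(\omega)$ and $\omega$ distributed according to $g$. Spikes are transversal crossings and $\kappa$ is continuous and exponentially decaying. Hence, after a time shift,

$$
S(t)=\mathbb E\sum_l\kappa(t-t^l).
$$

Choose the time origin so that $u_1=\langle ue^{-i\Omega t}\rangle>0$. For each solution, put

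$$
\Gamma=\lim_{L\to\infty}\frac1L\sum_{0<t^l<L}e^{-i\Omega t^l}.
$$

The limit exists because the period map is a Möbius map of the circle. It is either conjugate to a rotation, or all its orbits converge to fixed points. Taking a Fourier coefficient of $S$ gives

$$
\frac{u_1}{J\hat\kappa(i\Omega)}=\mathbb E\,\Gamma. \tag{B3}
$$

If no $h$ works, there is a sequence of such ensembles with $h\to0$. Along it, $A=\max|u|\to0$ and $cA\le u_1\le A$.

Write $y=p^2$. Comparison with constant inputs gives $|\nu(y)-p/\pi|\le CA$. By Eq. (B2), $p$ is within $CA$ of the positive root of

$$
p^2+\beta p/\pi=\bar\eta+\epsilon\omega+J\langle S\rangle.
$$

In particular, $p$ stays in a compact subset of $(0,\infty)$. The distance to resonance, $\ell=\operatorname{dist}(2p,\Omega\mathbb Z)$, satisfies

$$
\mathbb P(\ell\le r)\le C(r+A). \tag{B4}
$$

With $V=-p\cot(\theta/2)$ and $z=e^{i\theta}$, Eq. (B1) becomes

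$$
\dot z=2ipz-\frac{iu}{2p}(1-z)^2.
$$

Fix a large constant $\Lambda$. We estimate $\operatorname{Im}\Gamma$ for three groups of neurons.

### 2. Neurons away from resonance

Suppose $\ell\ge\Lambda A$. The inverse of $\partial_t-2ip$ on periodic functions has supremum norm at most $C/\ell$. A contraction argument gives a periodic solution

$$
\zeta=\zeta_1+O(A^2/\ell^2),\qquad |\zeta|\le CA/\ell<\tfrac12,
$$

where $\zeta_1$ is the periodic solution of $\dot\zeta_1=2ip\zeta_1-iu/(2p)$.

The period map therefore has a fixed point inside the disk and is conjugate to a rotation. Its rotation number increases strictly with $y$, so it is irrational except for countably many $\omega$. For the remaining $\omega$, every solution is equidistributed with respect to the Poisson kernel centered at $\zeta(t)$.

The flux of this density through the spike phase is $(p/\pi)\operatorname{Re}[(1+\zeta)/(1-\zeta)]$. Expanding it gives

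$$
\Gamma=\frac{2p\,u_1}{\pi(4p^2-\Omega^2)}+O(A^2/\ell^2).
$$

The leading term is real. Summing over dyadic ranges of $\ell$ with Eq. (B4), this group contributes at most $CA/\Lambda$ to $\mathbb E|\operatorname{Im}\Gamma|$.

### 3. Higher resonances

Suppose $|2p-n\Omega|<\Lambda A$ with $n\ge2$. Only finitely many $n$ occur. The interspike intervals are $2\pi/(n\Omega)+O(\Lambda A)$, so the sum of $e^{-i\Omega t^l}$ over $n$ consecutive spikes is $O(\Lambda A)$. By Eq. (B4), this group contributes $O(\Lambda^2A^2)$.

### 4. The main resonance

Suppose $|2p-\Omega|<\Lambda A$. Put $H_0=2u_1/\Omega$, $2p-\Omega=H_0v$ and $\phi=\theta-\Omega t$. For fixed $\Lambda$ and $c$, the period map is

$$
\phi\longmapsto\phi+\frac{2\pi H_0}{\Omega}(v-\cos\phi)+O(A^2).
$$

At a spike, $e^{-i\Omega t^l}=e^{i\phi}$. Thus $\operatorname{Im}\Gamma$ equals $\Omega/2\pi$ times the long-time mean of $\sin\phi$, up to $o(1)$.

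As $A\to0$, the invariant measures of this map accumulate on invariant measures of $\phi'=v-\cos\phi$. For $|v|>1$, the unique such measure has mean $\sin\phi$ equal to zero. For $|v|\le1$, all of them are supported where $\cos\phi=v$. By compactness, uniformly in this group,

$$
|\operatorname{Im}\Gamma|\le\frac{\Omega}{2\pi}\sqrt{(1-v^2)_+}+o(1).
$$

Fix $\varrho>0$. For $|v|\le1-\varrho$ and small $A$, the period map has a fixed point, so $\nu=\Omega/2\pi$ is constant. Equation (B2) then gives

$$
\epsilon\,d\omega=dy=pH_0\,dv=(1+o(1))u_1\,dv.
$$

This is where locking removes the effect of $\beta$. In this range $\omega\to\omega_0$. By Eq. (B4), the range $1-\varrho<|v|\le1$ contributes at most $C\sqrt\varrho\,A+o(A)$, and the rest of the group contributes $o(A)$.

Combining the three groups and using $\int_{-1}^1\sqrt{1-v^2}\,dv=\pi/2$, we obtain

$$
|\mathbb E\operatorname{Im}\Gamma|\le\frac{g_0\Omega_0}{4}u_1+CA\big(\Lambda^{-1}+\sqrt\varrho\big)+o(A).
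$$

Divide by $u_1\ge cA$ and use Eq. (B3). Letting $A\to0$, then $\Lambda\to\infty$ and $\varrho\to0$, gives Eq. (17). This contradicts Eq. (16), since $g_0\beta>0$. ∎
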